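\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{wcondition}{Condition}
\renewcommand{\thewcondition}{\Alph{wcondition}}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\bH}{\bm{H}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bV}{\bm{V}}
\newcommand{\ff}{\bm{f}}
\newcommand{\hh}{\bm{h}}
\newcommand{\ee}{\bm{e}}
\newcommand{\bb}{\bm{b}}

\title{\bf Fisher Consistency of Angle-based Learning for Censored Data under a Margin Condition: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dynamic treatment regime (DTR) selects a treatment at each stage from the history of a patient. For censored data with multicategory treatments, Xue, Zhang, Zhou, Fu and Qu (arXiv:2001.04629) state that the maximizer of a penalized angle-based Kaplan-Meier objective recovers the optimal DTR, given a concave surrogate and a margin condition on survival probabilities. In this paper, we give a short proof based on one inequality and a reflection of the treatment simplex. For a positive, smooth, increasing surrogate and a weaker margin condition, we show that the optimal treatment has the largest score almost surely. It is the only such treatment exactly when the classification function of that stage is not identically zero. This exception cannot be dropped: the original condition on the surrogate forces the maximizer to be zero, so the original theorem is true if ties are allowed and false otherwise. Our conditions do not require concavity and admit nonzero maximizers. Under them, ties disappear if the tuning parameter is below an explicit bound or the norms in the penalty are squared.
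\end{abstract}

\noindent{\bf Key words}: Angle-based classification; Dynamic treatment regime; Fisher consistency; Kaplan-Meier estimator; Reflection.

\section{Introduction}\label{sec:1}

Patients with chronic diseases are treated in stages, and a dynamic treatment regime (DTR) specifies how each treatment should depend on the information collected so far \citep{murphy2003}. Direct search methods estimate an optimal DTR by maximizing an inverse probability weighted criterion, in which the indicator of following the regime is replaced by a surrogate \citep{zhao2015}. A basic requirement is Fisher consistency, meaning that the population version of the surrogate problem returns the optimal regime.

For survival outcomes, \citet{jiang2017} used weighted Kaplan-Meier estimators as the criterion. \citet{xue2020} combined such a criterion with the angle-based classifier of \citet{zhangliu2014}, allowing any number of stages and treatments. Their Theorem~1 asserts Fisher consistency under two conditions, which involve concavity of the surrogate, two bounds on its derivative, and lower bounds on products of propensity scores. More recently, \citet{laha2024} showed that many concave surrogates are inconsistent in multistage problems, and \citet{laha2025} characterized consistency for nonnegative stagewise separable surrogates. Those results concern an unpenalized expected outcome, whereas the objective of \citet{xue2020} is a penalized sum of logarithms of ratios. \citet{lei2026} studied angle-based learning for quantiles, with consistency obtained as the smoothing vanishes.

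In this paper, we prove Fisher consistency by an exchange argument. If a suboptimal treatment has a larger score than the optimal one, we reflect the classification vector so that the two scores trade places. The penalty does not change, and a single inequality shows that the Kaplan-Meier part of the objective increases. Exchanging two scores is a classical device in multicategory classification \citep{zhang2004}. Moving two scores while fixing the others, which we use for ties, comes from the angle-based theory of \citet{zhangliu2014}. What we add is the inequality that carries these devices over to the multistage Kaplan-Meier objective. Our margin condition is an averaged and weakened form of that of \citet{xue2020}.

We make three contributions. First, under conditions implied by those of \citet{xue2020}, we prove that the optimal treatment has the largest score, and that there are no ties unless the classification function of the stage vanishes identically. The proof uses neither concavity, nor the ratio of derivative bounds, nor the propensity bounds. Second, we show that their condition on the surrogate forces every classification function to vanish. Hence their theorem holds if its conclusion means that the optimal treatment is \emph{a} maximizer of the score. It is false, and so cannot be proved, if it means \emph{the unique} maximizer. Third, we show that uniqueness does hold under our conditions if the tuning parameter is below an explicit bound, or if the norms in the penalty are squared.

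Our statements about \citet{xue2020} refer to the arXiv text of January 2020. That text defers its proof to supplementary material. Neither the supplement nor the full text of the later journal version was available to us, so our comparison of proofs rests on the hypotheses they require. We know of no other proof.

Section~\ref{sec:2} fixes the model and the objective. Section~\ref{sec:3} rewrites the objective and describes the reflection. The conditions and theorems appear in Section~\ref{sec:4}, followed by two examples in Section~\ref{sec:5} and a discussion in Section~\ref{sec:6}. All proofs are in the Appendix and use no outside results.

\section{Background and notations}\label{sec:2}

There are $M$ stages and $K\ge2$ treatments. At stage $j$, covariates $\bm X_j$ are recorded and a treatment $A_j\in\{1,\dots,K\}$ is assigned with probability $p(A_j|\bH_j)$, where $\bH_j=(\bm X_1,A_1,\dots,A_{j-1},\bm X_j)$. Let $T$ and $C$ be the survival and censoring times, $Y=T\wedge C$, and $\Delta=I(T\le C)$. Fix time-points $t_0<\dots<t_g$, and let $m(t)$ be the stage containing $t$, with $m(t_0)=1$ and $m(t_{g-1})=M$. We write $\tau_i$ for the first time-point of stage $i\le M$, and put $\tau_{M+1}=t_g$. The optimal DTR $(\mathcal D_1^*,\dots,\mathcal D_M^*)$ maximizes the probability of surviving beyond $t_g$.

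We work in the model of \citet[Sections 2 and 3.1]{xue2020}, in which $(\bH_M,A_M,T)$ has density
\begin{equation}\label{density}
p(T|\bH_M,A_M)\prod_{j=1}^M p(A_j|\bH_j)\,p(\bm X_j|\bH_{j-1},A_{j-1}).
\end{equation}
The following assumptions underlie their construction of the objective, and are in force throughout.
\begin{enumerate}
\item[(i)] Every $p(a|\bH_j)$ is positive, $C$ is independent of $(\bH_M,A_M,T)$, and $P(T>t_g,\,C\ge t_g)>0$.
\item[(ii)] Failures at or before $t_g$ occur only at $t_1,\dots,t_g$.
\item[(iii)] Later stages do not affect earlier survival. That is, $P(T>t_s|\bH_M,A_M)$ is a function of $(\bH_i,A_i)$ for $i=m(t_{s-1})$.
\end{enumerate}

The treatments are coded by unit vectors $\bV_1,\dots,\bV_K\in\mathbb R^{K-1}$ with $\langle\bV_a,\bV_k\rangle=-1/(K-1)$ for $a\ne k$. A bounded measurable classification function $\ff_j$ gives treatment $k$ the score $\langle\bV_k,\ff_j(\bH_j)\rangle$. Write $\bF=(\ff_1,\dots,\ff_M)$ and $\|\ff_j\|=\sup_{\hh}\|\ff_j(\hh)\|_2$; an essential supremum would serve equally well. The surrogate $l$ supplies the Kaplan-Meier weights, and we always take it to be positive on $\mathbb R$. Define
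\[
\ell_j=l\big(\langle\bV_{A_j},\ff_j(\bH_j)\rangle\big),\qquad W_i=\ell_1\cdots\ell_i,\qquad W_0=1,
\]
and, with $i=m(t_{s-1})$,
\begin{equation}\label{q}
q(s,\bF)=1-\frac{E\big[W_i\,I(Y=t_s)\Delta\big/\prod_{j\le i}p(A_j|\bH_j)\big]}{E\big[W_i\,I(Y\ge t_s)\big/\prod_{j\le i}p(A_j|\bH_j)\big]}.
\end{equation}
For $\lambda>0$ and $\gamma\in\{1,2\}$, the population objective is
\begin{equation}\label{Q}
Q(\bF)=L(\bF)-\lambda\sum_{j=1}^M\|\ff_j\|^\gamma,\qquad L(\bF)=\sum_{s=1}^g\log q(s,\bF).
\end{equation}
The objective of \citet{xue2020} is the case $\gamma=1$. As in their theorem, $\bar\bF=(\bar\ff_1,\dots,\bar\ff_M)$ denotes a maximizer of $Q$ over all bounded measurable $\bF$, whenever one exists. Since $L\le0$ and $Q(\bar\bF)\ge Q(\bm0)$, we have
\begin{equation}\label{r0}
\|\bar\ff_j\|\le r_0:=\{|L(\bm0)|/\lambda\}^{1/\gamma},\qquad j=1,\dots,M.
\end{equation}

\section{Reflection method for the Kaplan-Meier objective}\label{sec:3}

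\subsection{Objective under uniform randomization}

Let $P_0$, with expectation $E_0$, be the law obtained from \eqref{density} by replacing each $p(A_j|\bH_j)$ with $1/K$. By (i), $P_0$ and $P$ have the same null sets.

In \eqref{q}, censoring contributes the factor $P(C\ge t_s)$ to both expectations, and leaves the events $\{T=t_s\}$ and $\{T\ge t_s\}$. By (ii) and (iii), their conditional probabilities are functions of $(\bH_i,A_i)$. The likelihood ratio of $P_0$ to $P$ for $(\bH_i,A_i)$ is $K^{-i}/\prod_{j\le i}p(A_j|\bH_j)$. Therefore
\[
q(s,\bF)=\frac{E_0\{W_iI(T>t_s)\}}{E_0\{W_iI(T>t_{s-1})\}}.
\]
These ratios telescope within each stage, which gives
\begin{equation}\label{tele}
L=\sum_{i=1}^M\log\frac{N_i}{D_i},\qquad N_i=E_0\{W_iI(T>\tau_{i+1})\},\qquad D_i=E_0\{W_iI(T>\tau_i)\}.
\end{equation}
We use \eqref{tele} to define $L$ for arbitrary bounded positive weights $\ell_j=\ell_j(\bH_j,A_j)$. If all weights are at most one, then
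\begin{equation}\label{chain}
0<N_M\le D_M\le N_{M-1}\le\dots\le N_1\le D_1\le1.
\end{equation}
Thus $N_M$, the term for survival beyond $t_g$, is the smallest, and $L$ is most sensitive to it.

\subsection{Exchange of two treatments}

For treatments $d\ne a$, let $\ee=(\bV_d-\bV_a)/\|\bV_d-\bV_a\|_2$ and $\sigma=\{K/(2K-2)\}^{1/2}>1/\sqrt2$. Then
\begin{equation}\label{edge}
\langle\bV_k,\ee\rangle=\sigma\{I(k=d)-I(k=a)\}.
\end{equation}
Consequently, the reflection $\ff\mapsto\ff-2\langle\ff,\ee\rangle\ee$ exchanges the scores of $d$ and $a$, fixes the other scores, and preserves $\|\ff\|_2$. If the two scores are tied, then $\ff$ is orthogonal to $\ee$. In that case $\ff+\varepsilon\ee$ separates them at first order in $\varepsilon$, while its squared length is only $\|\ff\|_2^2+\varepsilon^2$.

\section{Theory}\label{sec:4}

We first recall the conditions of \citet{xue2020}, then give the weaker conditions that our proof uses, and finally state the results. Put $x^+=\max(x,0)$ and $x^-=(-x)^+$.

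Let $\alpha_s=1-q(s,\bm0)$. For a constant $\bar c>\max_s\alpha_s$, let
\[
C_Q=\sum_{s=1}^g\log(1-\alpha_s/\bar c),\qquad R=(|C_Q|/\lambda)^{1/\gamma}.
\]
Fix a stage $w$ and a history $\hh$, and write $d=\mathcal D_w^*(\hh)$. Let $\varphi_i(a,\bb)$ be the probability of $T>\tau_i$ given $\bH_w=\hh$, when $A_w$ is set to $a$, the later treatments are set to $\bb\in\{1,\dots,K\}^{M-w}$, and the later covariates are integrated out according to \eqref{density}. Define
\begin{align*}
\eta_1(i)&=\min_{a\ne d}\big\{c_L^{\,i-w}\varphi_i(d,\bb)-\varphi_i(a,\bb)\big\},\\
\eta_2(i)&=\max_{a\ne d}\big\{(c_U'/c_L')\,\varphi_i(d,\bb)-c_L^{\,i-w}\varphi_i(a,\bb)\big\},
\end{align*}
where $0\le c_L\le l$ and $0<c_L'\le l'\le c_U'$ on $(-R,R)$. Let $\kappa_i\in(0,1]$ be a lower bound for $\prod_{j>i}p(A_j|\bH_j)$, with $\kappa_M=1$. For $\gamma=1$, the next two conditions are those of \citet{xue2020}.

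\begin{condition}\label{c1}
The surrogate $l$ is strictly increasing. For some $\bar c\le1/2$ as above, $l(0)>\bar c$, and $0<l<1$ and $l''<0$ on $(-R,R)$.
\end{condition}

\begin{condition}\label{c2}
For every $w$, almost every $\hh$ and every $\bb$,
\[
\eta_1(M+1)-\sum_{i=w+1}^M\eta_1^-(i)-\sum_{i=w}^M\eta_2^+(i)/\kappa_i>0.
\]
\end{condition}

Our conditions involve only $\psi_i(a)=P_0(T>\tau_i|\bH_w=\hh,A_w=a)$, which is the average of $\varphi_i(a,\bb)$ over $\bb$. For $c\in(0,1]$, define the margin
\begin{align}
\Gamma_w(\hh)=\min_{a\ne d}\Big[&c^{M-w}\psi_{M+1}(d)-\psi_{M+1}(a)-\sum_{i=w+1}^M\big\{\psi_i(a)-c^{\,i-w-1}\psi_i(d)\big\}^+\notag\\
&-\sum_{i=w+1}^M\big\{\psi_i(d)-c^{\,i-w}\psi_i(a)\big\}^+\Big].\label{margin}
\end{align}

\begin{wcondition}\label{cA}
The surrogate $l$ is strictly increasing, and has a continuous positive derivative on an open interval containing $[-r_0,r_0]$. For some $c\in(0,1]$, we have $c\le l\le1$ on $[-r_0,r_0]$.
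\end{wcondition}

\begin{wcondition}\label{cB}
With this $c$, $\Gamma_w(\bH_w)>0$ almost surely for every stage $w$.
\end{wcondition}

Condition~\ref{cB} asks that the advantage of the optimal treatment at $t_g$ outweigh the differences at intermediate times, after allowing for the variation of the weights. At the last stage, and hence in any single-stage problem, it says only that the best treatment is unique.

\begin{proposition}\label{prop}
Conditions \ref{c1} and \ref{c2} imply Conditions \ref{cA} and \ref{cB} with $c=c_L$.
\end{proposition}

\begin{theorem}\label{main}
Suppose that Conditions \ref{cA} and \ref{cB} hold, as they do under Conditions \ref{c1} and \ref{c2}. For every maximizer $\bar\bF$ of \eqref{Q} and every stage $w$,
\begin{equation}\label{weak}
\mathcal D_w^*(\bH_w)\in\argmax_{k}\,\langle\bV_k,\bar\ff_w(\bH_w)\rangle\quad\text{almost surely}.
\end{equation}
Moreover,
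\begin{equation}\label{strict}
\argmax_{k}\,\langle\bV_k,\bar\ff_w(\bH_w)\rangle=\{\mathcal D_w^*(\bH_w)\}\quad\text{almost surely}
\end{equation}
if and only if $\|\bar\ff_w\|>0$. This is always the case when $\gamma=2$. When $\gamma=1$, it is the case if
\begin{equation}\label{small}
\lambda<\frac{c^{\,w-1}\,l'(0)}{\sqrt2\,K}\,E_0\{\Gamma_w(\bH_w)\}.
\end{equation}
\end{theorem}

Theorem~1 of \citet{xue2020} equates the argmax with $\mathcal D_w^*(\bH_w)$ under Conditions \ref{c1} and \ref{c2}, with $\gamma=1$ and no provision for ties. If ties are allowed, this is \eqref{weak}, which Theorem~\ref{main} gives with no added hypothesis. If they are not, it is \eqref{strict}, and the following result shows that it fails.

\begin{theorem}\label{zero}
If $\gamma=1$ and Condition \ref{c1} holds, then $Q(\bF)<Q(\bm0)$ whenever $\sum_j\|\ff_j\|>0$. Thus $\bar\bF=\bm0$, and all $K$ treatments are tied at every stage.
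\end{theorem}

Theorem~\ref{zero} holds for every $\lambda>0$. A smaller $\lambda$ widens the interval on which $l$ must be positive and concave, and this flattens $l$ so much that the gain in $L$ never pays for the penalty. In particular, \eqref{weak} holds under the original hypotheses for a degenerate reason. Condition~\ref{cA} does not link the shape of $l$ to $\lambda$ in this way, and it admits nonzero maximizers.

\section{Examples}\label{sec:5}

Neither example has censoring. In both, $\bF$ ranges over a finite-dimensional space on which $Q$ is continuous and tends to $-\infty$ at infinity, so a maximizer exists.

\medskip\noindent{\bf Example 1}: Let $M=g=1$ and $K=2$, with constant covariates and equally likely treatments. Let the probability of surviving beyond $t_1$ be $0.9$ under treatment 1 and $0.3$ under treatment 2. Then $\alpha_1=0.4$. Take $\bar c=1/2$ and $\lambda=\log5$, so that $|C_Q|=\log 5$ and $R=1$, and let
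\[
l(u)=\{1+e^{-(u+1)/10}\}^{-1}.
\]
This is a logistic surrogate with inflection point $-R$, as recommended by \citet{xue2020}. Condition~\ref{c1} holds, and we may take $c_L=1/2$ and $c_U'/c_L'=\cosh^2(0.1)$. The left side of Condition~\ref{c2} equals $0.45-0.3-\sinh^2(0.1)>0.13$.

Example 1 shows that the original conditions can be met, so it is a counterexample to \eqref{strict} for $\gamma=1$. This can also be checked directly. With $\bV_1=1$ and $\bV_2=-1$,
\[
L(f)=\log\Big\{0.3+0.6\,\frac{l(f)}{l(f)+l(-f)}\Big\},
\]
and $0<(\log l)'<0.1$ gives $|L'|\le0.1<\lambda$. Hence $\bar f=0$. No fixed rule for breaking ties helps, since interchanging the two survival probabilities changes the optimal treatment and leaves $\bar f=0$. For $\gamma=2$, the same example satisfies \eqref{strict} by Theorem~\ref{main}.

\medskip\noindent{\bf Example 2}: Let $M$ and $K$ be arbitrary, with $g=M$ and $\tau_i=t_{i-1}$. Let each $X_j$ be uniform on $\{1,\dots,K\}$ and independent of the past, and take any positive propensity scores. For $i\le M$, let $P(T>\tau_i|\bH_M,A_M)=\rho_i$, where $1=\rho_1\ge\dots\ge\rho_M\ge3/4$ are constants, and let
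\[
P(T>t_g|\bH_M,A_M)=\frac14+\frac1{2M}\sum_{j=1}^MI(A_j=X_j).
\]
Then $\mathcal D_j^*(\bH_j)=X_j$. Put $c=1-1/(8M^3)$ and $l(u)=c+(1-c)/(1+e^{-u})$. Since $1-c^k\le M(1-c)$ for $0\le k\le M$, formula \eqref{margin} gives
\[
\Gamma_w\ge\frac1{2M}-2M^2(1-c)=\frac1{4M}.
\]

In Example 2, Conditions \ref{cA} and \ref{cB} hold with the same $c$ for every $\lambda$. By \eqref{small}, the objective with the original penalty therefore recovers the optimal DTR without ties for all sufficiently small $\lambda$.

\section{Discussion}\label{sec:6}

Under a margin condition, Fisher consistency of the angle-based Kaplan-Meier method rests on two facts. Moving weight to the optimal treatment increases the unpenalized objective, and the simplex allows this move at no cost in the penalty, or at second-order cost in the case of a tie. The argument stops only at a zero classification function, where an unsquared norm has a corner.

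Theorem~\ref{zero} concerns the population objective with the supremum norm penalty. It makes no claim about the numerical results of \citet{xue2020}, which use a penalty on parameters. With several stages, Condition~\ref{cB} remains restrictive when $c$ is small, and we do not claim that it is necessary. Finding the weakest margin condition for this objective would be of interest.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{main}}

Fix a stage $w$ and write $d=\mathcal D_w^*(\bH_w)$.

\begin{lemma}\label{transfer}
Assume Condition \ref{cB}, and let $\ell_1,\dots,\ell_M$ be weights with values in $[c,1]$. Let $a=a(\bH_w)\ne d$ be a measurable rule, and let $\beta=\beta(\bH_w)\ge0$ be bounded and measurable. Vary $\ell_w$ alone, along a path with bounded difference quotients whose derivative at the given weights is $\beta\{I(A_w=d)-I(A_w=a)\}$. Then the derivative of $L$ there satisfies
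\[
L'\ge c^{\,w-1}K^{-1}E_0\{\beta\,\Gamma_w(\bH_w)\}.
\]
\end{lemma}

\begin{proof}
For a function $y$ of $\bH_w$, put $\mu[y]=K^{-1}E_0(W_{w-1}\beta y)$. The terms of \eqref{tele} with $i<w$ are constant. For $i\ge w$ and $n\in\{i,i+1\}$, dominated convergence shows that $E_0\{W_iI(T>\tau_n)\}$ has derivative $\mu[y_d-y_a]$, where
\[
y_k=E_0\{\ell_{w+1}\cdots\ell_i\,I(T>\tau_n)\mid\bH_w,A_w=k\}\in\big[c^{\,i-w}\psi_n(k),\ \psi_n(k)\big].
\]
By (ii) and (iii), $\psi_w(k)$ does not depend on $k$, so $D_w'=0$. For the other terms, with $w<i\le M$,
\begin{align*}
N_M'&\ge\mu\big[c^{M-w}\psi_{M+1}(d)-\psi_{M+1}(a)\big],\\
-N_{i-1}'&\le\mu\big[\{\psi_i(a)-c^{\,i-w-1}\psi_i(d)\}^+\big],\\
D_i'&\le\mu\big[\{\psi_i(d)-c^{\,i-w}\psi_i(a)\}^+\big].
\end{align*}
The last two bounds are nonnegative. By \eqref{chain} and \eqref{margin},
\[
L'=\frac{N_M'}{N_M}-\sum_{i=w+1}^M\Big(\frac{-N_{i-1}'}{N_{i-1}}+\frac{D_i'}{D_i}\Big)\ge\frac{\mu[\Gamma_w]}{N_M}.
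\]
Finally, $N_M\le1$ and $W_{w-1}\ge c^{\,w-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $u_k=\langle\bV_k,\bar\ff_w(\bH_w)\rangle$. Let $a=a(\bH_w)$ be the least index maximizing $u_k$ over $k\ne d$, and take $\ee=\ee(\bH_w)$ as in \eqref{edge}. By \eqref{r0} and Condition~\ref{cA}, the weights of $\bar\bF$ lie in $[c,1]$.

\emph{Reflection.} On $\{u_a>u_d\}$, replace $\bar\ff_w$ by $\bar\ff_w-2\langle\bar\ff_w,\ee\rangle\ee$. The penalty is unchanged, and $\ell_w$ changes by $\beta\{I(A_w=d)-I(A_w=a)\}$ with $\beta=\{l(u_a)-l(u_d)\}^+$. The segment from the old weights to the new ones stays in $[c,1]$. Integrating Lemma~\ref{transfer} along it shows that $Q$ increases by at least $c^{\,w-1}K^{-1}E_0(\beta\Gamma_w)$. Since $\bar\bF$ is a maximizer and $\Gamma_w>0$, we get $\beta=0$ almost surely. This proves \eqref{weak}.

\emph{Ties.} Let $r=\|\bar\ff_w\|$. On $\{u_a=u_d\}$, replace $\bar\ff_w$ by $\bar\ff_w+\varepsilon\ee$. The norm becomes at most $(r^2+\varepsilon^2)^{1/2}$. By \eqref{edge}, Lemma~\ref{transfer} applies at $\varepsilon=0$ with $\beta=\sigma l'(u_d)I(u_a=u_d)$. Since $\bar\bF$ is a maximizer,
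\[
c^{\,w-1}K^{-1}E_0(\beta\Gamma_w)\le\lambda\lim_{\varepsilon\downarrow0}\frac{(r^2+\varepsilon^2)^{\gamma/2}-r^\gamma}{\varepsilon}=\lambda\,I(r=0,\ \gamma=1).
\]
If $r>0$, then $\beta=0$ almost surely, so ties have probability zero and \eqref{strict} holds. If $r=0$, then all scores are zero and \eqref{strict} fails. In that case $\beta=\sigma l'(0)>0$, so the display forces $\gamma=1$ and rules out \eqref{small}.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

Since $\bar c\le1/2$, we have $1-\alpha_s/\bar c\le1-2\alpha_s\le(1-\alpha_s)^2$. Hence, if some $\alpha_s$ is positive,
\begin{equation}\label{CQ}
C_Q\le\sum_s\log(1-2\alpha_s)<2L(\bm0)<0.
\end{equation}
Condition~\ref{c2} gives $\eta_1(M+1)>0$. Thus $c_L>0$, and $\varphi_{M+1}(a,\bb)<1$ for $a\ne d$, so some $\alpha_s$ is positive. Then \eqref{CQ} gives $r_0<R$. On $(-R,R)$, the derivative $l'$ is continuous, nonnegative and strictly decreasing, and is therefore positive. This proves Condition~\ref{cA} with $c=c_L$.

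Fix $a\ne d$. Because $c\le1$, $c_U'/c_L'\ge1$ and $\kappa_i\le1$, we have, for $w<i\le M$,
\begin{align*}
\eta_1(M+1)&\le c^{M-w}\varphi_{M+1}(d,\bb)-\varphi_{M+1}(a,\bb),\\
\eta_1^-(i)&\ge\{\varphi_i(a,\bb)-c^{\,i-w-1}\varphi_i(d,\bb)\}^+,\\
\eta_2^+(i)/\kappa_i&\ge\{\varphi_i(d,\bb)-c^{\,i-w}\varphi_i(a,\bb)\}^+.
\end{align*}
So Condition~\ref{c2} makes the bracket in \eqref{margin} positive when each $\psi_i(\cdot)$ is replaced by $\varphi_i(\cdot,\bb)$. The bracket is concave in these quantities, and averaging over $\bb$ gives Condition~\ref{cB}. \qed

\subsection{Proof of Theorem \ref{zero}}

If every $\alpha_s$ is zero, then $L\equiv0$ and the claim is clear. Otherwise $R>0$ and \eqref{CQ} holds. Put $x_j=\|\ff_j\|/R$ and $x=\sum_jx_j>0$, so that $Q(\bF)=L(\bF)+xC_Q$. If $x\ge1/2$, then $Q(\bF)\le C_Q/2<Q(\bm0)$ by \eqref{CQ}.

Suppose that $x<1/2$. A positive concave function on $(-R,R)$ satisfies
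\[
(1-|u|/R)\,l(0)\le l(u)\le(1+|u|/R)\,l(0),\qquad |u|<R.
\]
For the lower bound, write $u$ as a convex combination of $0$ and a point approaching the endpoint on the side of $u$. For the upper bound, write $0$ as a convex combination of $u$ and a point approaching the opposite endpoint. Applying these bounds to the numerator and denominator in \eqref{q}, we obtain
\[
1-q(s,\bF)\ge\alpha_s\prod_{j=1}^M\frac{1-x_j}{1+x_j}\ge\alpha_s\prod_{j=1}^M(1-2x_j)\ge(1-2x)\alpha_s.
\]
Thus $q(s,\bF)/q(s,\bm0)\le1+2x\alpha_s/(1-\alpha_s)$. Using $\log(1+z)\le z$, \eqref{CQ} and $\alpha_s<1/2$,
\[
Q(\bF)-Q(\bm0)\le x\sum_{s=1}^g\Big\{\frac{2\alpha_s}{1-\alpha_s}+\log(1-2\alpha_s)\Big\}=x\sum_{s=1}^g\sum_{k\ge1}\Big(2-\frac{2^k}{k}\Big)\alpha_s^k.
\]
The coefficients are zero for $k=1,2$ and negative for $k\ge3$, so the right side is negative. \qed

{\footnotesize
\begin{thebibliography}{99}

\bibitem[Jiang et~al.(2017)]{jiang2017}
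Jiang, R., Lu, W., Song, R. and Davidian, M. (2017), `On estimation of optimal treatment regimes for maximizing $t$-year survival probability', {\em Journal of the Royal Statistical Society, Series B} {\bf 79}, 1165--1185.

\bibitem[Laha et~al.(2025)]{laha2025}
Laha, N., Chapagain, N., Cicherski, V. and Sonabend-W, A. (2025), `On Fisher consistency of surrogate losses for optimal dynamic treatment regimes with multiple categorical treatments per stage', arXiv:2505.17285.

\bibitem[Laha et~al.(2024)]{laha2024}
Laha, N., Sonabend-W, A., Mukherjee, R. and Cai, T. (2024), `Finding the optimal dynamic treatment regimes using smooth Fisher consistent surrogate loss', {\em Annals of Statistics} {\bf 52}, 679--707.

\bibitem[Lei and Qu(2026)]{lei2026}
Lei, C. and Qu, A. (2026), `Risk-aware quantile learning for personalized dynamic treatment regimes', arXiv:2608.05434.

\bibitem[Murphy(2003)]{murphy2003}
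Murphy, S.~A. (2003), `Optimal dynamic treatment regimes', {\em Journal of the Royal Statistical Society, Series B} {\bf 65}, 331--355.

\bibitem[Xue et~al.(2020)]{xue2020}
Xue, F., Zhang, Y., Zhou, W., Fu, H. and Qu, A. (2020), `Multicategory angle-based learning for estimating optimal dynamic treatment regimes with censored data', arXiv:2001.04629. Journal version: {\em Journal of the American Statistical Association} (2022) {\bf 117}, 1438--1451.

\bibitem[Zhang and Liu(2014)]{zhangliu2014}
Zhang, C. and Liu, Y. (2014), `Multicategory angle-based large-margin classification', {\em Biometrika} {\bf 101}, 625--640.

\bibitem[Zhang(2004)]{zhang2004}
Zhang, T. (2004), `Statistical analysis of some multi-category large margin classification methods', {\em Journal of Machine Learning Research} {\bf 5}, 1225--1251.

\bibitem[Zhao et~al.(2015)]{zhao2015}
Zhao, Y.-Q., Zeng, D., Laber, E.~B. and Kosorok, M.~R. (2015), `New statistical learning methods for estimating optimal dynamic treatment regimes', {\em Journal of the American Statistical Association} {\bf 110}, 583--598.

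\end{thebibliography}}

\end{document}
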